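# A SHORT PROOF OF TALAGRAND'S GLIVENKO–CANTELLI THEOREM

Claude

*Autonomous unpublished manuscript*

Talagrand proved that a class of integrable functions is a Glivenko–Cantelli class with bounded expectations if and only if it is stable and order bounded. We give a short, self-contained proof, valid on any probability space and with no measurability condition on the discrepancy. Sufficiency comes from one passage to the limit along a fixed sample sequence. Necessity comes from Fubini's theorem and the Borel–Cantelli lemma.

*AMS 2020 subject classifications.* Primary 60F15; secondary 28A20, 28A35.

*Key words and phrases.* Uniform law of large numbers, stable set of functions, empirical measure, outer probability.

## 1. Notation and main results

Fix a probability space $(\Omega,\Sigma,P)$. Its powers $P^n$ and $P^\infty$ are defined on the product $\sigma$-algebras $\Sigma^n$ and $\Sigma^\infty$, and a star indicates outer probability. "Almost surely" means outside a measurable null set. Neither notion changes if the measures are completed. Every subset $X$ of a probability space has a *measurable cover*, that is, a measurable $U\supset X$ with $P(U)=P^*(X)$. It satisfies

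$$P^*(X\cap B)=P(U\cap B)\quad\text{for every measurable } B. \tag{1}$$

Write $\mathscr L^1$ for the set of integrable functions $f:\Omega\to\mathbb R$, and $E(f)=\int f\,dP$. Functions that agree almost everywhere are kept distinct. Throughout, $Z$ is a nonempty subset of $\mathscr L^1$. It is *order bounded* if some measurable $u:\Omega\to[0,\infty]$ with $E(u)<\infty$ satisfies $|f|\le u$ everywhere, for all $f\in Z$. (The value $\infty$ is allowed on a null set, as it is for the bound constructed in [8], proof of Theorem 22. The class $\{n1_{\{0\}};\ n\ge1\}$ on $[0,1]$ shows that Theorem 2 must be read this way.)

For $s\in\Omega^\infty$, the empirical measure and the discrepancy are

$$Q_n=Q_n(s)=\frac1n\sum_{i\le n}\delta_{s_i},\qquad D_n(s)=\sup_{f\in Z}|Q_n(s)(f)-E(f)|.$$

We also regard them as functions on $\Omega^n$. The function $D_n$ need not be measurable. One calls $Z$ a *Glivenko–Cantelli class* when $D_n\to0$ a.s.

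Under measurability assumptions, these classes were characterized by random entropy conditions, by Vapnik and Červonenkis [11] in the uniformly bounded case and by Giné and Zinn [3] in the order bounded case. Talagrand's criterion needs no such assumption. It uses the following notion, due to Fremlin and Talagrand. For $\alpha<\beta$ and $k\ge1$, put

$$S_k=S_k(\alpha,\beta)=\{(x,y)\in\Omega^k\times\Omega^k;\ \exists f\in Z,\ \forall i\le k,\ f(x_i)<\alpha,\ f(y_i)>\beta\}.$$

**DEFINITION 1.** The class $Z$ is *stable* if there are no $\alpha<\beta$ and $A\in\Sigma$ such that

$$P(A)>0\quad\text{and}\quad P^{2k*}(S_k\cap A^{2k})=P(A)^{2k}\ \text{ for all } k\ge1. \tag{2}$$

Our purpose is to prove the main result of [8], Theorem 2 there.

**THEOREM 2 (Talagrand).** *Let $Z\subset\mathscr L^1$. Each of the following conditions implies the other.*

(a) *$D_n\to0$ a.s., and $\sup_{f\in Z}|E(f)|<\infty$.*

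(b) *$Z$ is order bounded and stable.*

A few more lines show that the mode of convergence does not matter. Let $D_n^*$ be the least measurable majorant of $D_n$, defined up to null sets. The next statement covers conditions (V) to (VII) of [8], Theorem 22. The remaining refinements in [8] are not treated here.

**COROLLARY 3.** *Let $Z\subset\mathscr L^1$ be order bounded. If $Z$ is stable, then $D_n^*\to0$ a.s. and in $L^1$. If it is not, then $P^{n*}(D_n>\varepsilon)\to1$ for some $\varepsilon>0$.*

We turn to earlier proofs and to the sources of this one. The uniformly bounded case goes back to [7]. In [8], the implication (b) ⇒ (a) passes through Lemmas 12 to 14, Corollary 15, Theorem 16(a) and (b), Lemma 18 and Theorem 19. That route uses subgraphs in an enlarged space, an auxiliary functional $d(Z)$, quantitative approximation by finite algebras, and localization of $Z$ to weak neighborhoods. The converse uses localization again, in Theorem 16(c), to control the functions outside $A$.

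Talagrand later gave a simpler treatment [9]. Fremlin [2] has a full account of the bounded case, which uses a structure lemma for symmetric subsets of the powers of $\Omega$, total boundedness of stable sets in $L^1$, and a version of Theorem 16(c). I describe these two works from memory. In particular, I have not compared the present argument with [9] line by line, and cannot exclude some overlap with it.

Of the intermediate results just listed we keep only the elementary law of large numbers for $V$-statistics (Lemma 18 of [8]), and we reprove it. We use no covering numbers, combinatorial lemmas or concentration inequalities. Two observations account for the saving.

The first is that the set $A$ in (2) can be read off from one bad sample sequence. Suppose that $P(f_n<\alpha)+Q_n(f_n>\beta)\ge1+\varepsilon$ for infinitely many $n$. Restrict $P$ to $\{f_n<\alpha\}$ and $Q_n$ to $\{f_n>\beta\}$, and take limits of both. The limits are dominated by $P$ and their masses add up to more than $1$, so their densities overlap. The overlap is $A$.

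The second is that, in the converse, the functions need not be controlled outside $A$. We compare two samples that agree outside $A$, and those terms cancel.

Several ingredients are borrowed. Taking tensor powers of a weak limit, and then the set where the limit is positive, is the device of [8], Lemmas 9 and 12. Adams and Nobel [1] and van Handel ([10], Proposition 2.4) also use weak limits to locate a set on which a class oscillates. Step 3 in Section 2 is analogous to the fact that a weak limit of independent sets of graphons has independent support; see Hladký and Rocha [4]. Comparing two samples is a form of the classical symmetrization idea. Order boundedness is obtained by the Borel–Cantelli argument of [8] (see also [5]), carried out here with the extension of measures of Łoś and Marczewski [6].

Section 2 contains the limit argument, which is deterministic. Theorem 2 is proved in Section 3, and Corollary 3 in Section 4. Only textbook measure theory and the scalar law of large numbers are assumed.

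## 2. A structure result for stable sets

Countably many tests are enough to control all the functions of a stable class at two given levels.

**PROPOSITION 4.** *Let $Z$ be stable and $\alpha<\beta$. There is a countable family $\mathscr W$ of pairs $(k,W)$, with $W\in\Sigma^{2k}$, that has the following property. If $(\lambda_n)$ is a sequence of probabilities on $\Sigma$ and*

$$(P^k\otimes\lambda_n^k)(W)\to P^{2k}(W)\quad\text{for all }(k,W)\in\mathscr W, \tag{3}$$

*then*

$$\limsup_n\ \sup_{f\in Z}\ [\lambda_n(f>\beta)-P(f\ge\alpha)]\le0. \tag{4}$$

**PROOF.** *Step 1.* Let $U_k\in\Sigma^{2k}$ be a measurable cover of $S_k$. Each $U_k$ lies in the $\sigma$-algebra generated by countably many measurable rectangles. Hence there is a countable algebra $\mathscr A\subset\Sigma$, generating a $\sigma$-algebra $\mathscr B$, such that $U_k\in\mathscr B^{2k}$ for every $k$. Call a product of sets of $\mathscr A$ a *box*. Let $\mathscr W$ consist of the pairs $(1,\Omega\times B)$ for $B\in\mathscr A$, and the pairs $(k,R\cap U_k)$ for $k\ge1$ and $R$ a box in $\Omega^{2k}$.

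*Step 2.* Suppose that (3) holds and (4) fails. Then there are $\varepsilon>0$ and, for $n$ in a subsequence, functions $f_n\in Z$ such that the measures

$$\mu_n(B)=P(B\cap\{f_n<\alpha\}),\qquad \nu_n(B)=\lambda_n(B\cap\{f_n>\beta\})$$

satisfy $\mu_n(\Omega)+\nu_n(\Omega)\ge1+\varepsilon$. Since $\mathscr A$ is countable, along a further subsequence the limits $\mu(B)=\lim\mu_n(B)$ and $\nu(B)=\lim\nu_n(B)$ exist for all $B\in\mathscr A$.

By (3), $\lambda_n(B)\to P(B)$ for $B\in\mathscr A$. So the additive set functions $\mu$ and $\nu$ are both dominated by $P$. They are therefore countably additive, and extend to measures on $\mathscr B$ dominated by $P$. Let $g,h:\Omega\to[0,1]$ be $\mathscr B$-measurable densities of $\mu,\nu$, and put

$$A=\{g>0\}\cap\{h>0\}.$$

We have $g+h\le1$ outside $A$, while $E(g+h)\ge1+\varepsilon$. Thus $P(A)>0$.

*Step 3.* Fix $k$. The measure $\mu_n^k\otimes\nu_n^k$ is the restriction of $P^k\otimes\lambda_n^k$ to the set

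$$\{f_n<\alpha\}^k\times\{f_n>\beta\}^k\subset S_k\subset U_k.$$

So for every box $R$,

$$(\mu_n^k\otimes\nu_n^k)(R)\le(P^k\otimes\lambda_n^k)(R\cap U_k).$$

The left side is a product of $2k$ convergent factors, and the right side converges by (3). In the limit,

$$(\mu^k\otimes\nu^k)(R)\le P^{2k}(R\cap U_k).$$

Both sides are finite measures in $R$. The inequality therefore extends to the algebra of finite disjoint unions of boxes and then, by the monotone class theorem, to all $R\in\mathscr B^{2k}$. For $R=A^{2k}\setminus U_k$ it gives

$$\int_{A^{2k}\setminus U_k}\ \prod_{i\le k}g(x_i)h(y_i)\ dP^{2k}(x,y)=0.$$

The integrand is positive on $A^{2k}$, so $A^{2k}\setminus U_k$ is null. By (1), $P^{2k*}(S_k\cap A^{2k})=P(A)^{2k}$. Since $k$ was arbitrary, (2) holds, contrary to stability. □

## 3. The uniform law of large numbers

Empirical measures pass each of the tests (3) almost surely. This is a case of the classical strong law for $V$-statistics.

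**LEMMA 5.** *If $W\in\Sigma^{2k}$, then $(P^k\otimes Q_n^k)(W)\to P^{2k}(W)$ a.s.*

**PROOF.** For $y\in\Omega^k$ let $w(y)=P^k(\{x;\ (x,y)\in W\})-P^{2k}(W)$. Then $|w|\le1$ and $\int w\,dP^k=0$. We must show that

$$T_n=n^{-k}\sum_{i_1,\dots,i_k\le n}w(s_{i_1},\dots,s_{i_k})\to0\quad\text{a.s.}$$

In the expansion of $T_n^2$, a term whose $2k$ indices are distinct has mean zero. The proportion of other terms is at most $2k^2/n$, so $\int T_n^2\,dP^\infty\le2k^2/n$. Hence $\sum_mT_{m^2}^2$ is integrable, and $T_{m^2}\to0$ a.s. Finally, for $m^2\le n<(m+1)^2$ we have $|T_n|\le|T_{m^2}|+1-(m^2/n)^k$. □

**PROOF OF THEOREM 2, (b) ⇒ (a).** Let $u$ be an order bound. Then $|E(f)|\le E(u)$ for $f\in Z$. Fix an integer $M\ge1$, let $t_j=-M+j/M$ for $0\le j\le N=2M^2$, and put

$$\varphi(t)=-M+\frac1M\sum_{j=1}^N1_{\{t>t_j\}},\qquad \psi(t)=-M+\frac1M\sum_{j=1}^N1_{\{t\ge t_{j-1}\}}.$$

Both are within $1/M$ of the truncation of $t$ at $\pm M$. So, with $v=1/M+(u-M)^+$, every $f\in Z$ satisfies $\psi\circ f-v\le f\le\varphi\circ f+v$. It follows that

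$$Q_n(f)-E(f)\le\frac1M\sum_{j=1}^N[Q_n(f>t_j)-P(f\ge t_{j-1})]+Q_n(v)+E(v).$$

By Proposition 4 and Lemma 5, (4) holds a.s. with $\lambda_n=Q_n$ for each of the pairs $(\alpha,\beta)=(t_{j-1},t_j)$. Also $Q_n(v)\to E(v)$ a.s. Hence

$$\limsup_n\ \sup_{f\in Z}\ [Q_n(f)-E(f)]\le2E(v)\quad\text{a.s.},$$

and $E(v)\to0$ as $M\to\infty$. The class $-Z$ is also stable, as one sees by exchanging $x$ with $y$ and replacing $(\alpha,\beta)$ by $(-\beta,-\alpha)$. Applying the same bound to it, we get $D_n\to0$ a.s. □

For the converse we first look at samples of a fixed size.

**PROPOSITION 6.** *If $Z\subset\mathscr L^1$ is not stable, then $P^{n*}(D_n>\varepsilon)\to1$ for some $\varepsilon>0$.*

**PROOF.** Take $\alpha,\beta,A$ as in (2), and let $\varepsilon=(\beta-\alpha)P(A)/4$. Since $P^n(Q_n(A)>P(A)/2)\to1$, it suffices to show that every measurable $G\subset\Omega^n$ on which $D_n\le\varepsilon$ and $Q_n(A)>P(A)/2$ is null.

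Suppose that $P^n(G)>0$. Shrinking $G$, we may assume that $I=\{i\le n;\ s_i\in A\}$ is the same for all $s\in G$. Its cardinality $k$ exceeds $nP(A)/2$. By Fubini's theorem we can fix the coordinates $z$ outside $I$, if there are any, so that

$$H=\{x\in A^I;\ (x,z)\in G\}$$

has positive measure. Then $H\times H$ is a measurable subset of $A^{2k}$ of positive measure, so by (2) it meets $S_k$. Thus there are $x,y\in H$ and $f\in Z$ with $f(x_i)<\alpha$ and $f(y_i)>\beta$ for all $i\in I$. The terms involving $z$ cancel in $Q_n(y,z)(f)-Q_n(x,z)(f)$, and we reach the contradiction

$$2\varepsilon\ge D_n(y,z)+D_n(x,z)\ge\frac1n\sum_{i\in I}(f(y_i)-f(x_i))>\frac kn(\beta-\alpha)>2\varepsilon.\qquad\square$$

Without measurability, almost sure convergence does not in general control outer probabilities. It does for functions of independent coordinates.

**LEMMA 7.** *Let $(\Omega_j,\Sigma_j,P_j)$, $j\ge1$, be probability spaces, and let $Y_j:\Omega_j\to[0,\infty]$ be arbitrary functions. If $Y_j(\omega_j)\to0$ a.s. for the product probability, then $\sum_jP_j^*(Y_j>\varepsilon)<\infty$ for every $\varepsilon>0$.*

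**PROOF.** Let $U_j$ be a measurable cover of $X_j=\{Y_j>\varepsilon\}$. On the $\sigma$-algebra generated by $\Sigma_j$ and $X_j$, define

$$P_j'\big((B\cap X_j)\cup(C\setminus X_j)\big)=P_j(B\cap U_j)+P_j(C\setminus U_j),\qquad B,C\in\Sigma_j.$$

This is well defined and countably additive, because $B\cap X_j=\varnothing$ implies $P_j(B\cap U_j)=0$ by (1), and $C\setminus X_j=\varnothing$ implies $C\setminus U_j=\varnothing$. The probability $P_j'$ extends $P_j$, and $P_j'(X_j)=P_j^*(X_j)$.

The product of the $P_j'$ extends the product of the $P_j$, since the two agree on the original cylinders. Under it, therefore, almost surely only finitely many of the events $\{\omega_j\in X_j\}$ occur. These events are now measurable and independent, so the second Borel–Cantelli lemma gives $\sum_jP_j'(X_j)<\infty$. □

**PROOF OF THEOREM 2, (a) ⇒ (b).** For $1\le m<n$, the triangle inequality gives

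$$(n-m)D_{n-m}(s_{m+1},\dots,s_n)\le nD_n(s)+mD_m(s). \tag{5}$$

First take $m=n-1$. We obtain $D_1(s_n)/n\to0$ a.s., so $\sum_nP^*(D_1>n)<\infty$ by Lemma 7. If $C_n$ is a measurable cover of $\{D_1>n\}$, then

$$u=\sup_{f\in Z}|E(f)|+1+\sum_{n\ge1}1_{C_n}$$

is integrable, and $|f|\le|E(f)|+D_1\le u$ everywhere for $f\in Z$. So $Z$ is order bounded.

Next take $m=2^j$ and $n=2^{j+1}$ in (5). We obtain $D_{2^j}(s_{2^j+1},\dots,s_{2^{j+1}})\to0$ a.s. These functions depend on disjoint blocks of coordinates, so Lemma 7 shows that

$$P^{m*}(D_m>\varepsilon)\to0\quad\text{as } m=2^j\to\infty,\quad\text{for every }\varepsilon>0. \tag{6}$$

By Proposition 6, $Z$ is stable. This completes the proof of Theorem 2. □

## 4. Other modes of convergence

**PROOF OF COROLLARY 3.** The second assertion is Proposition 6. For the first, let $Z$ be stable with order bound $u$. By Theorem 2, condition (a) holds, and hence so does (6). Put $b=u+E(u)$, so that $D_n\le Q_n(b)$.

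Fix $\varepsilon>0$. If $U\subset\Omega^m$ is a measurable cover of $\{D_m>\varepsilon\}$, then $\Delta=\varepsilon+1_UQ_m(b)$ is a measurable majorant of $D_m$. For every $M>0$,

$$\int\Delta\,dP^m\le\varepsilon+MP^m(U)+E((b-M)^+).$$

Choose first $M$ and then, by (6), $m$ so that this is at most $2\varepsilon$. For $n=qm+r$ with $0\le r<m$, cutting the sample into blocks gives

$$D_n(s)\le\frac mn\sum_{l=0}^{q-1}\Delta(s_{lm+1},\dots,s_{(l+1)m})+\frac1n\sum_{qm<i\le n}b(s_i).$$

The right side is measurable, so it also bounds $D_n^*$ a.s. By the scalar law of large numbers it converges a.s. to $\int\Delta\,dP^m\le2\varepsilon$, and its mean is at most $2\varepsilon+mE(b)/n$. Since $\varepsilon$ is arbitrary, $D_n^*\to0$ a.s. and in $L^1$. □
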